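# Kernel Learning with Lipschitz Losses Below the Cost of the Feature Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Fourier features and the Nyström method train on an $n\times s$ feature matrix, and their theory asks how small $s$ can be. For the hinge loss and other convex Lipschitz losses, existing analyses reach excess risk $\epsilon$ with $s\approx d_{\epsilon^2}$, where $d_\lambda$ is the number of effective degrees of freedom. The squared loss needs only $s\approx d_\epsilon$. We show that most of the feature matrix need not be computed, and determine the optimal number of kernel evaluations for every spectral profile, up to logarithmic factors. It is $\epsilon^{-2}\sup_{\epsilon^2\le\lambda\le v}\lambda d_\lambda^2$, where $v$ measures the spread of the near-optimal predictors. If the eigenvalues decay at least as fast as $i^{-2}$, a support vector machine attains the rate $n^{-1/2}$ with polylogarithmically many evaluations per example on average. Under a variance condition it attains fast rates with as few evaluations as Nyström ridge regression. The matching lower bound holds for adaptive and improper learners.

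**Keywords:** kernel methods, support vector machines, Lipschitz continuous loss, Nyström method, effective degrees of freedom, query complexity.

## 1. Introduction

A kernel machine trained on $n$ examples involves $n^2$ kernel values. The two standard remedies are random Fourier features (Rahimi and Recht, 2007) and the Nyström method (Williams and Seeger, 2001). Both compute $s$ features of every example and then fit a linear model. Their cost is at least $ns$, so the search for savings without statistical loss has largely been a search for the smallest admissible $s$.

One line of research bounds this number. For the squared loss, about $d_\epsilon$ leverage weighted features give excess risk $\epsilon$ (Rudi et al., 2015; Rudi and Rosasco, 2017). Bach (2017) and Sun et al. (2018) treat Lipschitz losses. Li et al. (2021) analyse both settings together and isolate the difference between them: $d_\lambda$ features leave an error of order $\lambda$ for the squared loss, but of order $\sqrt\lambda$ for a Lipschitz loss. They identify this square root as the bottleneck for computational savings. It reappears in the Nyström analysis of Della Vecchia et al. (2024), and Li (2022) weakens it by assuming a smoother target. Without that assumption, these analyses spend $nd_{\epsilon^2}$ evaluations. For eigenvalues $i^{-b}$ and $\epsilon=n^{-1/2}$, this is $n^{1+1/b}$.

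A second line gives lower bounds. Cesa-Bianchi et al. (2015) show that the absolute loss can require $\epsilon^{-4}$ kernel evaluations when the output is a kernel expansion and the spectrum is unrestricted. Fernández et al. (2019) show that $nd_\lambda$ evaluations are needed to approximate the coefficients of kernel ridge regression. Neither settles whether the product of sample size and feature count is the true cost of learning with a Lipschitz loss.

We show that in general it is not. Our contributions are the following.

- We give an algorithm in which most examples meet only a few landmarks. For eigenvalues $i^{-b}$ it attains the rate $n^{-1/2}$ with $\tilde O(n+n^{2/b})$ kernel evaluations and $\tilde O(n+n^{3/b})$ arithmetic operations. It applies to every bounded kernel and convex Lipschitz loss.
- In the fast rate regime with $b\ge2$, it uses $\tilde O(nd_\epsilon)$ evaluations, so the square root no longer affects the number of evaluations in training.
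- We prove a matching lower bound for the hinge and absolute losses and every spectral profile. In particular, the threshold $b=2$ is sharp.

## 2. Background

### 2.1 Supervised Learning with Kernels

Let $k$ be a kernel with $k(x,x)\le1$, separable reproducing kernel Hilbert space $\mathcal H$, and feature map $\phi(x)=k(x,\cdot)$. Examples $(x,y)$ are drawn independently from $P$. The loss $l(y,z)$ is convex and 1-Lipschitz in $z$, with $\mathbb E|l(y,0)|<\infty$. Write $l_f=l(y,f(x))$, let $f^*$ minimize $\mathbb E\,l_f$ over $\mathcal B=\{\|f\|_{\mathcal H}\le2\}$, and put
$$\mathcal E(f)=\mathbb E\,l_f-\mathbb E\,l_{f^*},\qquad \mathcal B_\epsilon=\{f\in\mathcal B:\mathcal E(f)\le\epsilon\}.$$
We use radius 2 because the hinge loss is linear on the unit ball. The upper bounds extend to other radii and Lipschitz constants by rescaling.

Let $\Sigma=\mathbb E\,\phi(x)\otimes\phi(x)$ have eigenvalues $\lambda_i$, and let $d_\lambda=\sum_i\lambda_i/(\lambda_i+\lambda)$. For every finite-dimensional subspace $W$,
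$$\sum_i\min(\lambda_i,\lambda)\le2\lambda d_\lambda,\qquad d_\lambda\le\dim W+\lambda^{-1}\,\mathbb E\,\mathrm{dist}(\phi(x),W)^2. \tag{1}$$
The second inequality holds because the expectation is at least $\sum_{i>\dim W}\lambda_i$. The empirical counterparts are $\mathbb E_n$, $\hat\Sigma$ and $\hat d_\lambda$, and $\phi_i=\phi(x_i)$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of logarithms, and $C$ denotes absolute constants.

### 2.2 Sampling, Covering and Optimization

We use standard scalar and matrix concentration inequalities (Tropp, 2015) and three further results.

**Lemma 1** (Musco and Musco, 2017). *Given $n$ points and $\lambda>0$, a randomized algorithm finds, with probability $1-\delta$, a weighted subset of $m=\tilde O(1+\hat d_\lambda)$ points whose second moment operator $\Sigma_0$ satisfies*
$$\tfrac12(\hat\Sigma+\lambda)\preceq\Sigma_0+\lambda\preceq\tfrac32(\hat\Sigma+\lambda).$$
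*It uses $\tilde O(n(1+\hat d_\lambda))$ kernel evaluations and $\tilde O(n(1+\hat d_\lambda)^2)$ operations.*

**Lemma 2** (dual Sudakov inequality; Pajor and Tomczak-Jaegermann, 1986). *Let $a_1,\dots,a_n$ have norm at most $R$ in a Hilbert space. In the seminorm $\max_i|\langle\cdot,a_i\rangle|$, the unit ball has a $\tau$-net of size at most $\exp(CR^2\tau^{-2}\log 2n)$.*

**Lemma 3.** *(a)* (Lee et al., 2015) *A convex Lipschitz function on a ball in $\mathbb R^m$ can be minimized with $\tilde O(m)$ value and gradient evaluations and $\tilde O(m^3)$ further operations. The dependence on accuracy is polylogarithmic.*

*(b)* (Qu and Richtárik, 2016) *Let a convex function have block gradient Lipschitz constants $\beta_t$ and a minimizer $g^*$. Accelerated block coordinate descent, started at $g_0$ and choosing block $t$ with probability proportional to $\sqrt{\beta_t}$, has expected error at most $C(\sum_t\sqrt{\beta_t})^2\|g_0-g^*\|^2/K^2$ after $K$ steps.*

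## 3. Theoretical Analysis

Fix $0<\epsilon\le v\le1$. We make two assumptions.

- **A.1** We have $d_\lambda\le D(\lambda)$ on $(0,1]$, for a known *profile* $D$. A profile is a non-increasing function with $2\le D(\lambda)\le2/\lambda$ and $\lambda D(\lambda)$ non-decreasing.
- **A.2** Every $f\in\mathcal B_\epsilon$ satisfies $\mathbb E(f-f^*)^2\le16v$.

Every problem satisfies these with $D(\lambda)=\max(2,d_\lambda)$ and $v=1$. Eigenvalues $O(i^{-b})$ with $b>1$ allow $D(\lambda)\asymp\lambda^{-1/b}$. Define
$$\kappa_p=\sup_{\epsilon^2\le\lambda\le v}\lambda D(\lambda)^p .$$

**Theorem 1.** *Under A.1–2, Algorithm 1 draws $n=\tilde O(vD(v)/\epsilon^2)$ examples. With probability at least $1-\delta$, it returns $\hat f\in\mathcal B$ with $\mathcal E(\hat f)\le\epsilon/2$ using*
$$\tilde O(\kappa_2/\epsilon^2)\ \text{ kernel evaluations.}$$
*The function $\hat f$ is a kernel expansion on $\tilde O(D(\epsilon^2))$ points. The number of arithmetic operations and loss evaluations is $\tilde O(\sqrt{\kappa_2\kappa_4}/\epsilon^2)$, and $\tilde O(\kappa_3/\epsilon^2)$ when $v=1$.*

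Up to logarithms, this is the sample size that local Rademacher bounds give for exact risk minimization (Bartlett et al., 2005). The full feature matrix has about $\epsilon^{-2}\cdot vD(v)\cdot D(\epsilon^2)$ entries. That expression maximizes $\lambda D(\lambda)$ and $D(\lambda)$ separately, whereas Theorem 1 maximizes their product.

### 3.1 Worst Case Analysis

**Corollary 1.** *On any data set of size $n$ with $\hat d_\lambda\le D(\lambda)$, the empirical risk can be minimized over $\mathcal B$ to within $n^{-1/2}$ using $\tilde O\big(n\sup_{1/n\le\lambda\le1}\lambda D(\lambda)^2\big)$ kernel evaluations.*

*Proof.* Apply Theorem 1 to the empirical distribution with $v=1$. ∎

For independent data, the usual Rademacher bound then gives excess risk $O(n^{-1/2})$. Since $\sqrt\lambda\,d_\lambda\le\frac12\sum_i\sqrt{\lambda_i}$, the average cost per example is polylogarithmic whenever the square roots of the eigenvalues are summable. The final predictor may still use polynomially many features.

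### 3.2 Refined Analysis

To obtain fast rates, Li et al. (2021, Assumption B.2) assume $\mathbb E(f-f^*)^2\le B\,\mathcal E(f)$. This implies A.2 with $v=O(\epsilon)$.

**Corollary 2.** *Assume this variance condition with $B$ constant, and $D(\lambda)\asymp\lambda^{-1/b}$. Then $n$ examples give excess risk $\epsilon=\tilde O(n^{-b/(b+1)})$ using $\tilde O\big(nD(\epsilon)+D(\epsilon^2)^2\big)$ kernel evaluations. The first term dominates when $b\ge2$.*

*Proof.* The function $\lambda^{1-2/b}$ is monotone, so up to constants the supremum in $\kappa_2$ is attained at an endpoint. ∎

| Learning rate | Spectrum $i^{-b}$ | Full feature matrix | Theorem 1 |
|---|---|---|---|
| $n^{-1/2}$ | $b\ge2$ | $n^{1+1/b}$ | $n$ |
| $n^{-1/2}$ | $1<b<2$ | $n^{1+1/b}$ | $n^{2/b}$ |
| $n^{-b/(b+1)}$ | $b\ge2$ | $n^{(b+3)/(b+1)}$ | $n^{(b+2)/(b+1)}$ |
| $n^{-b/(b+1)}$ | $1<b<2$ | $n^{(b+3)/(b+1)}$ | $n^{4/(b+1)}$ |

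*Table 1: Evaluations in training, up to logarithms. The count $n^{(b+2)/(b+1)}$ is also that of Nyström ridge regression.*

### 3.3 A Matching Lower Bound

A *learner with budget $T$* receives $T$ examples and sees their labels. It makes at most $T$ adaptive queries $k(x_i,x_{i'})$ and has no other access to the inputs. After training it receives all values $k(x_0,x_i)$ for a test input $x_0$, free of charge, and may output any real number.

**Theorem 2.** *Let $l$ be the hinge or absolute loss and let $\epsilon$ be sufficiently small. For every profile $D$ and every $v\in[\epsilon,1]$, the least budget that guarantees expected excess risk at most $\epsilon$ on all $(k,P)$ satisfying A.1–2 is*
$$\tilde\Theta\Big(\epsilon^{-2}\sup_{\epsilon^2\le\lambda\le v}\lambda D(\lambda)^2\Big).$$

## 4. A Multilevel Sieve

The algorithm solves a sequence of convex problems with increasingly many landmarks and increasingly few examples. Each loss term is split into a tangent and a nonnegative remainder, and only the remainders are subsampled. Their total is small for every near-optimal predictor, which is why few examples suffice at the later levels.

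Let $\Lambda=C_0\log(2/(\epsilon\delta))$ and $h_j=2^{-j}\sqrt v$. Let $J$ be the first index with $h_J\le\epsilon/20$, and set
$$D_j=D(h_j^2),\qquad \rho=\max_{j\le J}h_jD_j,\qquad n=\big\lceil\Lambda^{C_1}vD(v)/\epsilon^2\big\rceil,\qquad N=\frac n{vD(v)} .$$
The constant $C_1$ is chosen large, and then $C_0$ is chosen large.

For a landmark set $L_j$, let $V_j=\mathrm{span}\{\phi_i:i\in L_j\}$. Let $P_j$ be the orthogonal projection onto $V_j$, and $Q_j=I-P_j$. Write $l_i=l(y_i,\cdot)$, and let $l_{ji}(z)$ be the average of $l_i$ over $[z-h_j,z+h_j]$. This function is convex and 1-Lipschitz, with $l_i\le l_{ji}\le l_i+h_j$. Its derivative is $1/h_j$-Lipschitz and takes two loss evaluations to compute.

**Algorithm 1: Multilevel sieve**

1. Draw $n$ examples. Apply Lemma 1 with $\lambda=v$ to obtain $L_0$ and $\Sigma_0$. Compute $r_0(i)=v\langle\phi_i,(\Sigma_0+v)^{-1}\phi_i\rangle$ for all $i$.
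2. For $j=1,\dots,J$, form $L_j$ by adding each $i$ to $L_{j-1}$ independently with probability $\min\{1,\Lambda r_{j-1}(i)/(nh_j^2)\}$. Define $r_j(i)=\|Q_j\phi_i\|^2$.
3. Draw independent uniform $U_i\in[0,1]$ and define
$$p_j(i)=\min\Big\{1,\ \frac{Nh_j}n\max\Big(\rho,\ \max_{t\le j}\frac{r_t(i)}{h_t}\Big)\Big\},\quad S_j=\{i:U_i\le p_j(i)\},\quad w_{ji}=\frac{\mathbf 1[i\in S_j]}{n\,p_j(i)} .$$
4. Set $u_0=0$. For $j=0,\dots,J$, let $\tilde F_j(f)=\sum_iw_{ji}l_{ji}(f(x_i))+\langle u_j,f\rangle$ and find $f_j\in\mathcal B\cap V_j$ with
$$\max_{g\in\mathcal B\cap V_j}\langle\nabla\tilde F_j(f_j),f_j-g\rangle\le h_j. \tag{2}$$
Put $\alpha_{ji}=l_{ji}'(f_j(x_i))$. If $j<J$, set $u_{j+1}=u_j+\sum_i(w_{ji}-w_{j+1,i})\,\alpha_{ji}P_j\phi_i$.
5. Return $f_J$.

The residuals are computed lazily. Each random decision in steps 2 and 3 compares a uniform variable $U$ with a threshold. We draw $U$ first and compute $r_t(i)$ only if $U\le Nr_{t-1}(i)/n$.

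Several ingredients have precedents. Taking fewer samples at finer resolutions is the principle of multilevel Monte Carlo (Giles, 2008). Linear corrections to subsampled objectives appear in Johnson and Zhang (2013) and Braglia et al. (2020), and Portnoy and Koenker (1997) collapse the terms of an $\ell_1$ regression that lie far from their kinks. Step 2 is a form of adaptive residual sampling (Deshpande et al., 2006). Repeated halving, analysed through covering numbers, goes back to Talagrand (1990).

The closest upper bound is that of Kukliansky and Shamir (2015), which involves the squared sum of the attributes' root second moments. Their method uses explicit attributes and the linearity of the gradient of the squared loss. Neither is available here.

## 5. Proofs

### 5.1 Proof of Theorem 1

Write $a\lesssim b$ for $a\le\Lambda^Cb$, where $C$ does not depend on $C_0$ or $C_1$. Each probabilistic assertion below fails with probability at most $e^{-\Lambda/C}$, so a union bound gives total failure probability at most $\delta$.

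Put $m_j=1+|L_j|$ and $\bar r_j=\frac1n\sum_ir_j(i)$. Since $h_J>\epsilon/40$, we have $Nh_J^2\ge\Lambda$ and $h_j^2D_j^p\le C\kappa_p$ for $p=2,3,4$. In particular $\rho^2\le C\kappa_2$.

**Lemma 4** (the initial sample). *For all $f\in\mathcal B_\epsilon$, with $g=f-f^*$,*
$$|\mathbb E_n(l_f-l_{f^*})-\mathcal E(f)|\le\epsilon/20,\qquad \langle g,(\Sigma_0+v)g\rangle\le50v .$$
*Also $\hat d_{h_j^2}\lesssim D_j$ for all $j$.*

*Proof.* By A.2, $\langle g,(\Sigma+v)g\rangle\le32v$. By Cauchy–Schwarz, this ellipsoid has Rademacher complexity at most $\sqrt{32vD(v)/n}$. The functions $l_f-l_{f^*}$ and $g^2$ are bounded, are Lipschitz functions of $g(x)$, and have variance at most $Cv$. By contraction and Talagrand's inequality (Bartlett et al., 2005, Theorem 2.1), their uniform deviations are at most
$$C\big(\sqrt{\Lambda vD(v)/n}+\Lambda/n\big)\le\epsilon/20,$$
where we used $v\ge\epsilon$. Thus $\mathbb E_ng^2\le17v$, and Lemma 1 gives the second inequality.

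For the last claim, let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\lambda$. Apply (1) to the sample, with $W$ spanned by the range of $\Pi$ and those $\phi_i$ for which $\|(I-\Pi)\phi_i\|^2>n\lambda$. This gives
$$\hat d_\lambda\le2d_\lambda+\sum_i\min\{1,\|(I-\Pi)\phi_i\|^2/(n\lambda)\}.$$
The sum has independent terms in $[0,1]$ and mean at most $2d_\lambda$, so a Chernoff bound applies. ∎

**Lemma 5** (landmarks). *The residuals $r_j(i)$ are non-increasing in $j$, and*
$$\|Q_j\phi_i\|^2\le r_j(i),\qquad\|Q_j\hat\Sigma Q_j\|\le h_j^2,\qquad \bar r_j\lesssim h_j^2D_j\le\rho h_j,\qquad m_j\lesssim D_j\le\rho/h_j .$$

*Proof.* We have $v(\Sigma_0+v)^{-1}\succeq Q_0$, and the spaces $V_j$ are nested. This proves monotonicity and the first bound. For $j=0$, the other bounds follow from Lemmas 1 and 4, using $Q_0\Sigma_0=0$ and $\bar r_0\le2v\hat d_v$.

For $j\ge1$, let $R=Q_{j-1}\hat\Sigma Q_{j-1}$, and let $R'$ be its importance weighted estimate from the new landmarks. Each random summand has norm at most $h_j^2/\Lambda$, and $\|R\|\le4h_j^2$ by induction. Matrix Bernstein gives $\|R-R'\|\le h_j^2$. Since $Q_jR'Q_j=0$, the operator bound follows.

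Each eigenvalue of $Q_j\hat\Sigma Q_j$ is also at most the corresponding eigenvalue of $\hat\Sigma$. Hence (1) gives $\bar r_j\le2h_j^2\hat d_{h_j^2}$. Finally, the number of new landmarks has mean at most $\Lambda\bar r_{j-1}/h_j^2\lesssim D_j$, and a Chernoff bound applies. ∎

By definition $p_0(i)=1$, and monotonicity of the residuals gives $p_j(i)/2\le p_{j+1}(i)\le p_j(i)$. Whenever $p_j(i)<1$,
$$\frac1{np_j(i)}\le\frac1{N\rho h_j},\qquad \frac{r_t(i)}{np_j(i)}\le\frac{h_t}{Nh_j}\quad(t\le j). \tag{3}$$

**Lemma 6** (active sets). *For $t\le j\le J$,*
$$|S_j|\lesssim N\rho h_j,\qquad\sum_iw_{ji}\le2,\qquad\Big\|\sum_iw_{ji}\,Q_t\phi_i\otimes Q_t\phi_i\Big\|\le2h_t^2 .$$

*Proof.* Condition on the sample and landmarks. We have $\mathbb E|S_j|\le Nh_j(\rho+\sum_t\bar r_t/h_t)$. The other two sums have means $1$ and $Q_t\hat\Sigma Q_t$. By (3), their random summands are bounded by $1/\Lambda$ and $h_t^2/\Lambda$ respectively. Apply the scalar and matrix Bernstein inequalities with Lemma 5. ∎

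Define the unsmoothed objective and the vector of tangent remainders by
$$F_j(f)=\sum_iw_{ji}l_i(f(x_i))+\langle u_j,f\rangle,$$
$$a_{ji}(f)=w_{ji}\big[l_i(f(x_i))-l_i(f_j(x_i))-\alpha_{ji}(f(x_i)-f_j(x_i))+h_j\big].$$
Both are defined on all of $\mathcal H$, although the algorithm works only in $V_j$.

**Lemma 7** (small remainders). *For every $f\in\mathcal B$, we have $a_j(f)\ge0$ coordinatewise and*
$$\|a_j(f)\|_1\le F_j(f)-F_j(f_j)+7h_j .$$

*Proof.* Nonnegativity follows from convexity of $l_{ji}$ and $l_i\le l_{ji}\le l_i+h_j$. Summing the definition gives
$$\|a_j(f)\|_1=F_j(f)-F_j(f_j)+\langle\nabla\tilde F_j(f_j),f_j-f\rangle+h_j\sum_iw_{ji}.$$
Split $f=P_jf+Q_jf$. Since $u_j\in V_j$, condition (2) bounds the inner product by $h_j+\sum_iw_{ji}|\langle Q_j\phi_i,f\rangle|$. By Cauchy–Schwarz and Lemma 6, this is at most $5h_j$. The last term is at most $2h_j$. ∎

The next lemma is the main step. It shows that subsampling causes an error of order $N^{-1/2}$ at every level, however few examples remain.

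**Lemma 8** (one level). *Let $j<J$. Condition on the sample, the landmarks, $S_0,\dots,S_j$ and $f_0,\dots,f_j$. Suppose that the preceding bounds hold up to level $j$, and that $\|a_j(f)\|_1\le Ch_j$ on $\mathcal B_\epsilon$. Then*
$$\sup_{f\in\mathcal B_\epsilon}\big|(F_{j+1}-F_j)(f)-(F_{j+1}-F_j)(f^*)\big|\lesssim N^{-1/2}.$$

*Proof.* Only the indices in $\mathcal I=\{i\in S_j:p_{j+1}(i)<1\}$ change weight. Restrict all vectors to $\mathcal I$, and drop the subscript $j$ from $w,a,\alpha$.

Under the conditioning, the $U_i$ with $i\in S_j$ are independent and uniform on $[0,p_j(i)]$. Hence the variables $\zeta_i=w_{j+1,i}/w_i-1$ are independent, centred and in $[-1,1]$. The update of $u_j$ gives
$$F_{j+1}(f)-F_j(f)=\langle\zeta,a(f)\rangle+\Big\langle\sum_i\zeta_iw_i\alpha_iQ_j\phi_i,\ f\Big\rangle+\text{const}. \tag{4}$$
Put $M=2/(Nh_j)$. By (3) at level $j+1$ and Lemma 6,
$$w_i^2r_t(i)\le M^2h_t/\rho\quad(t\le j),\qquad |S_j|\,M^2h_j/\rho\lesssim1/N. \tag{5}$$
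Hoeffding's inequality in Hilbert space therefore bounds the second term of (4) by $\lesssim N^{-1/2}$, uniformly over $\mathcal B$.

*Covering.* Let $H(\tau)$ be the logarithm of the $\ell_\infty$ covering number of $a(\mathcal B_\epsilon)$ at radius $\tau$. We claim that, for $\tau\ge1/(nN)$,
$$H(\tau)\lesssim\frac M\tau+\frac{M^2h_j}{\rho\tau^2}. \tag{6}$$
Each $a_i$ is $2w_i$-Lipschitz in $f(x_i)$. It thus suffices to cover the functions $g=f-f^*$ in the seminorm $\max_iw_i|g(x_i)|$. Put $z=\rho\tau/M$, so that the right side of (6) is $\rho/z+\rho h_j/z^2$.

If $z\ge h_0$, apply Lemma 2 to the ellipsoid $\langle g,(\Sigma_0+v)g\rangle\le50v$. The relevant vectors have squared norms $50w_i^2r_0(i)$, so (5) gives $H(\tau)\lesssim\rho h_0/z^2\le\rho/z$.

If $z<h_0$, take the largest $t\le j$ with $h_t\ge z$. Cover $P_tg$ by a volumetric net in $V_t$, and $Q_tg$ by Lemma 2. This gives $H(\tau)\lesssim m_t+\rho h_t/z^2$. Here $m_t\lesssim\rho/z$, and either $h_t<2z$ or $t=j$. This proves (6).

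*Chaining.* Let $\tau_s=15M2^{-s}$, stopping at the last scale above $1/(nN)$. Choose nets at these scales, and let $\pi_s(a)$ be a net point within $\tau_s$ of $a$. By Lemma 4 and (5), the single point $a(f^*)$ serves at scale $\tau_0$.

Approximate $a$ from below by $a^{(s)}=(\pi_s(a)-\tau_s)_+$. Because $a\ge0$, we have $0\le a^{(s)}\le a$ and $\|a-a^{(s)}\|_\infty\le2\tau_s$. The increment $\Delta_s=a^{(s)}-a^{(s-1)}$ therefore satisfies $|\Delta_s|\le a$ coordinatewise and $\|\Delta_s\|_\infty\le4\tau_s$. Consequently
$$\|\Delta_s\|_2^2\le C\min\{\tau_sh_j,\ |S_j|\tau_s^2\}.$$
There are at most $e^{2H(\tau_s)}$ possible increments. Hoeffding's inequality, a union bound and (6) give, for all of them,
$$\langle\zeta,\Delta_s\rangle^2\le C\|\Delta_s\|_2^2\,(H(\tau_s)+\Lambda)\lesssim Mh_j+|S_j|M^2h_j/\rho\lesssim1/N .$$
There are $O(\Lambda)$ scales, the last approximation has $\ell_1$ error $O(1/N)$, and $a^{(0)}$ does not depend on $f$. Summing over the scales proves the lemma. ∎

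**Accuracy.** We show by induction that, for $f\in\mathcal B_\epsilon$,
$$|F_j(f)-F_j(f^*)-\mathcal E(f)|\le\frac\epsilon{20}\Big(1+\frac jJ\Big). \tag{7}$$
Lemma 4 gives the case $j=0$. Suppose (7) holds at level $j$. If $f\in\mathcal B\setminus\mathcal B_\epsilon$, the segment from $f^*$ to $f$ contains a point of excess risk exactly $\epsilon$. Convexity of $F_j$ then yields
$$F_j(f)\ge F_j(f^*)+0.9\,\epsilon. \tag{8}$$
Together, (7) and (8) give $F_j(f_j)\ge F_j(f^*)-0.1\epsilon$. By Lemma 7, $\|a_j(f)\|_1\le1.2\epsilon+7h_j\le Ch_j$ on $\mathcal B_\epsilon$. Lemma 8 now gives (7) at level $j+1$, provided $C_1$ is large.

At level $J$, Lemma 7 with $f=f^*$ gives $F_J(f_J)\le F_J(f^*)+0.35\epsilon$. By (8), $f_J\in\mathcal B_\epsilon$. By (7), $\mathcal E(f_J)\le0.45\epsilon$.

**Kernel evaluations.** The lazy rule is exact. If it stops because $Nr_{t-1}(i)/n<U$, then every omitted term of the threshold is also below $U$. Such terms affect neither the decision nor, when $i\in S_j$, the value of $p_j(i)$.

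Once the landmark Gram matrix is factored, computing $r_t(i)$ costs $O(m_t)$ evaluations and $O(m_t^2)$ operations. For $t=0$ this uses the Woodbury identity and is done $n=Nh_0^2D_0$ times. For $t\ge1$, each of the $J+1$ passes does it $\lesssim1+N\bar r_{t-1}\lesssim Nh_t^2D_t$ times, by a Chernoff bound. Including Lemma 1 and the factorizations, steps 1–3 cost $\lesssim N\kappa_2$ evaluations and $\lesssim N\kappa_3$ operations.

Level $j$ of step 4 needs only the kernel values between $S_j$ and $L_j$. There are $\lesssim N\rho h_j\cdot\rho/h_j\le CN\kappa_2$ of them.

**Arithmetic in step 4.** The function $\tilde F_j$ is $2/h_j$-smooth and $\mathcal B$ has diameter 4. If (2) fails for some $g$, moving a fraction $h_j^2/32$ of the way to $g$ lowers $\tilde F_j$ by more than $h_j^3/64$. Minimizing to that accuracy therefore suffices. Lemma 3(a) does so in $\lesssim|S_j|m_j^2+m_j^3\lesssim N\sqrt{\kappa_2\kappa_4}$ operations. That method uses function values only to select its best iterate, which we can replace by testing (2). Since $\kappa_3\le\sqrt{\kappa_2\kappa_4}$, the general bound follows.

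When $v=1$, let $g_\mu$ minimize $\tilde F_j+\frac\mu2\|\cdot\|^2$ on $V_j$. At $g_\mu$, the left side of (2) equals $\mu\|g_\mu\|(2-\|g_\mu\|)$. Either $g_\mu\in\mathcal B$ at $\mu=h_j/2$, or $\|g_\mu\|=2$ for some $\mu\in[h_j/2,CJ]$. In both cases (2) holds with slack $h_j/2$. All quantities involved are Lipschitz with constants polynomial in $1/\epsilon$. Bisection on $\mu$, with polynomially accurate solves and a final projection onto $\mathcal B$, therefore finds a valid $f_j$.

For each solve, use Lemma 3(b) with restarts on the orthogonal blocks $V_0,V_1\ominus V_0,\dots,V_j\ominus V_{j-1}$. Lemma 6 gives $\beta_t\le8h_t^2/h_j+\mu$. Block $t$ is therefore updated $\lesssim\sqrt{\beta_t/\mu}\le Ch_t/h_j$ times.

We maintain the values of the iterates on $S_j$. An update then requires matrix–vector products with the stored $S_j\times L_t$ kernel block and with the matrix that orthonormalizes $L_t$. It costs $O(|S_j|m_t+m_t^2+m_j)\lesssim N\rho h_jm_t$. Summing over updates gives $\lesssim N\rho^2$, so the total is $\lesssim N\kappa_3$. ∎

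### 5.2 Proof of Theorem 2

For the upper bound, use Theorem 1 with $\delta=\epsilon/8$, and return $0$ if the budget is exceeded.

The lower bound hides examples in random blocks, as in Cesa-Bianchi et al. (2015) and Fernández et al. (2019). We add two features. Each example occupies many blocks, so resolving a few blocks does not help. Each block also carries a distorted metric, so the free kernel values at the test point reveal little.

In this section, $\Lambda=\lceil C_0\log(1/\epsilon)\rceil$, and *with high probability* means with failure probability $O(\epsilon^{10})$. Changing $\lambda$ by some factor changes $\lambda D(\lambda)^2$ by at most that factor. It therefore suffices to prove the bound $\tilde\Omega(\lambda D(\lambda)^2/\epsilon^2)$ for $\epsilon^2\Lambda^{C_2}\le\lambda\le v\Lambda^{-C_2}$, with $C_2$ large. Set
$$h=\frac{\sqrt\lambda}2,\quad\gamma=\frac{4\epsilon}h,\quad\theta=\frac{2\gamma}{\Lambda^3},\quad q=\Lambda^9,\quad p=q^2,\quad m=\Big\lfloor\frac{D(\lambda)}{8pq}\Big\rfloor .$$
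Then $\gamma\le\Lambda^{-5}$ and $h\Lambda\le1/2$. Assume first that $m\ge2$. We show that a budget $T\le m^2/\gamma^2$ is insufficient.

**The instance.** For $r\in[q]$ and $a\in[m]$, draw independent $\mu_{ra}\sim\mathcal N(0,\sigma^2I_p)$ with $\sigma^2=\gamma^2/(pq)$. Call $\mu$ *typical* if $|\mu_{ra}|^2\le2\gamma^2/q$ for all $r,a$. This holds with high probability.

The label $y\in\{\pm1\}$ has mean $\theta$. The input consists of independent uniform *addresses* $a_0,\dots,a_q\in[m]$ and conditionally independent vectors $\psi_r\sim\mathcal N(y\mu_{ra_r},I_p)$ for $r\in[q]$.

Let $A$ be diagonal, with $p/q$ entries equal to $q$ and the rest equal to 1. Let $z(x)\in\mathbb R^{qmp}$ have blocks $\sqrt{\lambda m}\,A^{1/2}\psi_r$ in positions $(r,a_r)$ and zeros elsewhere. With $\tau=4\lambda mpq\le1$ and $\chi(x)=\mathbf 1[|z|^2\le\tau]$, define
$$\Phi(x)=\Big(\chi z,\ \sqrt{\tau-\chi|z|^2}\;e_{a_0}\Big),\qquad k(x,x')=\tfrac12+\tfrac12\langle\Phi(x),\Phi(x')\rangle,$$
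where $e_{a_0}$ is a coordinate vector of $\mathbb R^m$. The diagonal of $k$ is constant and at most 1. With high probability, $\chi=1$ on all examples.

**The assumptions hold.** The kernel $\frac12\langle\Phi,\Phi\rangle$ has rank at most $D(\lambda)/4$ and trace at most $\lambda D(\lambda)/4$. By (1) and the profile conditions,
$$d_{\lambda'}\le1+\tfrac14D(\lambda)\min(1,\lambda/\lambda')\le D(\lambda').$$

For A.2, let $\mu$ be typical. Every $f\in\mathcal B$ has the form $c+g$, with $g=\langle w,\Phi\rangle$ and $|w|^2\le2$. Cauchy–Schwarz over the occupied blocks gives $\mathbb Eg^2\le2\tau/m=:\eta^2\lesssim\lambda$.

Put $\xi(x)=\sum_r\langle\mu_{ra_r},\psi_r\rangle$. Then $\mathbb E[y\mid x]=\tanh(\xi+\operatorname{artanh}\theta)$ has $L_2$ norm at most $C\gamma$. Both losses are at least $1-yf+(yf-1)_+$, so
$$\mathbb E\,l_f\ge1-\theta c-C\gamma\eta+\tfrac12(c-1-2\eta)_+ . \tag{9}$$
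The constant function 1 lies in $\mathcal B$ and has risk $1-\theta$. Hence every $f\in\mathcal B_\epsilon$ has $|c-1|\le C(\epsilon+\gamma\eta)/\theta\lesssim\sqrt\lambda$. This proves A.2 for large $C_2$.

**What training reveals.** Say that a query *collides* if its two distinct examples have the same address $a_r$ for some $r\in\{0,\dots,q\}$. Declare an example *exposed* once it has taken part in a collision or in at least $m/2$ off-diagonal queries. Every answer is determined by the addresses and the exposed examples.

Consider an off-diagonal query involving an unexposed example, and condition on the history and all other examples. Each of its addresses is then uniform over the values not held by its earlier query partners, and at least $m/2$ values remain. The collision probability is therefore at most $2(q+1)/m$.

After training, also expose every example that shares $a_0$ with the test input. With high probability, the total number exposed is at most $C(qT/m+\Lambda)\le Cqm/\gamma^2$.

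**What prediction reveals.** From now on, $a_r$, $\psi_r$ and $\xi$ refer to the test input. Let $\mathbb Q$ be the law of the whole experiment, including $\mu$, when the test vectors are instead independent standard Gaussians. Let $\mathcal F$ be generated by the learner's randomness, all training labels and addresses, the exposed examples, the test input, and the $q$ numbers $\langle\mu_{ra_r},A\psi_r\rangle$.

Replace $\chi(x_i)$ by 1 in the test values $k(x_0,x_i)$, which changes nothing with high probability. For an unexposed example $i$, this value depends on its vectors only through $\langle\psi_{ir},A\psi_r\rangle$, for those $r$ at which the addresses agree. Given $\mathcal F$ and $\mu$, these are independent Gaussians whose means and variances are $\mathcal F$-measurable. Thus, under $\mathbb Q$, the prediction is independent of $\mu$ given $\mathcal F$.

**Lemma 9.** *With high probability under $\mathbb Q$, the variable $Z=\mathbb E_{\mathbb Q}[\xi\mid\mathcal F]$ satisfies $|Z|\le\theta/2$.*

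*Proof.* Condition on the learner's randomness, the training labels and addresses, and the test input. Reveal the exposed vectors in order of exposure, and then the $q$ numbers. These are adaptively chosen linear observations in a Gaussian model. The conditional mean of $\xi$ is therefore a martingale from $0$ to $Z$ with conditionally Gaussian increments. Its predictable variation $V$ equals the total decrease in the conditional variance of $\xi$.

Let $H_r$ count the exposed examples whose $r$th address is $a_r$. The final conditional covariance of $\mu_{ra_r}$ is $(\sigma^{-2}+H_r)^{-1}$ times the projection orthogonal to $A\psi_r$, and different blocks remain independent. Hence
$$V\le\sigma^2\sum_r\Big[|\psi_r|^2\min(1,\sigma^2H_r)+\frac{\langle\psi_r,A\psi_r\rangle^2}{|A\psi_r|^2}\Big].$$
With high probability, $|\psi_r|^2\le2p$, $\langle\psi_r,A\psi_r\rangle\le3p$ and $|A\psi_r|^2\ge pq/2$ for every $r$.

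The addresses $a_1,\dots,a_q$ are independent of the exposed examples. Given those examples, $\sum_r\min(1,\sigma^2H_r)$ has independent terms in $[0,1]$ and mean at most $q\sigma^2\cdot Cq/\gamma^2=Cq/p\le1$. It is thus at most $\Lambda$ with high probability.

It follows that $V\le\gamma^2(2\Lambda+18)/q\le3\gamma^2\Lambda^{-8}$ with high probability. By the exponential martingale inequality, the probability that this bound holds and $|Z|>\gamma\Lambda^{-3}$ is at most $2e^{-\Lambda^2/6}$. ∎

**Comparing the risks.** Clipping a prediction $\hat y$ to $[-1,1]$ does not increase either loss. With $u=(1-\hat y)/2\in[0,1]$, both risks then equal $1-\theta+2\,\mathbb E[y_0u]$.

Given $y_0$, the true law of the test vectors has density $\exp(y_0\xi-\frac12\sum_r|\mu_{ra_r}|^2)$ relative to $\mathbb Q$. Under both laws, with high probability $\mu$ is typical and $|\xi|\le\gamma\Lambda$. On this event the density differs from $1+y_0\xi$ by at most $\gamma^2\Lambda^2\le\theta/2$. Averaging over $y_0$ gives
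$$\mathbb E_{\mathbb Q}\big[u(\xi+\tfrac12\theta)\big]-o(\epsilon)\le\mathbb E[y_0u]\le\mathbb E_{\mathbb Q}\big[u(\xi+\tfrac32\theta)\big]+o(\epsilon). \tag{10}$$
For the learner, conditional independence lets us replace $\xi$ by $Z$. By Lemma 9, its risk averaged over $\mu$ is at least $1-\theta-o(\epsilon)$.

Now take $f=1-h\Lambda+h\chi\xi/\gamma$. For typical $\mu$, the last term is $\langle w,\Phi\rangle$ with $|w|^2\le h^2|\mu|^2/(\gamma^2\lambda m)\le1/2$, so $f\in\mathcal B$. With high probability, $f(x_0)\in[-1,1]$ and $u=\frac h2(\Lambda-\xi/\gamma)$. Since $\mathbb E_{\mathbb Q}\xi=0$ and $\mathbb E_{\mathbb Q}\xi^2=\gamma^2$, inequality (10) bounds its average risk by
$$1-\theta-h\gamma+\tfrac32h\theta\Lambda+o(\epsilon)\le1-\theta-3\epsilon .$$
Atypical $\mu$ contribute $o(\epsilon)$. The learner's expected excess risk therefore exceeds $\epsilon$ for some typical $\mu$.

**The case $m<2$.** Here $D(\lambda)\lesssim1$, so it suffices to rule out $T\le(\gamma\Lambda)^{-2}$. Let $x$ be a uniform sign, let $k=\frac12+\frac\lambda2xx'$, and let $\mathbb E[y\mid x]=\gamma(1+3sx)$ for a hidden uniform sign $s$. The kernel has rank 2, so A.1 holds. Inequality (9), with $\theta=\gamma$ and $\eta^2=2\lambda$, gives A.2.

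The log likelihood ratio for $s$ is a sum of $T$ independent terms of size $O(\gamma)$ and mean $O(\gamma^2)$. With high probability its absolute value is at most $\log2$, and then the posterior mean of $y_0$ is nonnegative. Every learner thus has risk at least $1-\gamma-o(\epsilon)$. The function $1-h+hsx\in\mathcal B$ has risk $1-\gamma-8\epsilon$. ∎

## 6. Discussion

For Lipschitz losses, the number of features in the predictor and the number needed per training example are different quantities. At the rate $n^{-1/2}$, our predictor uses about $d_{1/n}$ features, while training needs about $\sup_{\lambda\ge1/n}\lambda d_\lambda^2$ per example. For eigenvalues $i^{-b}$, the square root identified by Li et al. (2021) contributes only an additive $d_{\epsilon^2}^2$ evaluations.

Several limitations remain. The algorithm uses Nyström features, and we do not know whether Fourier features alone achieve the same count. The lower bound concerns access through the kernel, so it does not cover methods that read input coordinates. It is proved for the class A.2, which is broader than the variance condition of Corollary 2. Only the evaluation count is shown to be optimal, and nearly linear arithmetic for $2\le b<3$ remains open. Finally, the algorithm takes $D$ and $v$ as inputs, its logarithmic factors are not optimized, and we have not tested it numerically.
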